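# The Price of Adaptation in Sparse Predictive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sparse Gaussian sequence model, predictive densities that factor over coordinates attain the exact minimax Kullback–Leibler risk when the sparsity is known. We show that no such density does so when the sparsity is unknown, however its factors depend on the data. This rules out exact adaptation by plugging an empirical Bayes estimate into any product prior. We also determine the loss. Let $r$ be the ratio of future to past variance and $v=r/(1+r)$. Among predictive densities that factor over blocks of size $n^\alpha$, the smallest attainable worst-case multiple of the minimax risk tends to $1/\max(\alpha,\gamma)$, where $\gamma=1/2+v$ for $r\le1/3$ and $\gamma=2\sqrt v-v$ for $r\ge1/3$. Exact adaptation therefore requires blocks of size $n^{1-o(1)}$. We characterize the optimal risk of a separable density at every sparsity level and construct one empirical Bayes Horseshoe density that attains it at all levels. Finally, we find the exact worst-case risk of the predictive marginals of the hierarchical Horseshoe, with no theta-min condition.

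## 1 Introduction

Suppose that $Y\sim N_n(\theta,I_n)$ is observed and that an independent $\tilde Y\sim N_n(\theta,rI_n)$ is to be predicted, with $r>0$ fixed. The mean lies in $\Theta_n(s)=\{\theta:\|\theta\|_0\le s\}$. A predictive density $q(\tilde y\mid y)$ has Kullback–Leibler (KL) risk and maximum risk
$$
\rho_n(\theta,q)=\mathbb E_\theta\,\mathrm{KL}\big(N_n(\theta,rI_n)\,\|\,q(\cdot\mid Y)\big),\qquad R_n(s,q)=\sup_{\theta\in\Theta_n(s)}\rho_n(\theta,q).
$$
Put $v=r/(1+r)$. Mukherjee and Johnstone (2015) proved that, whenever $1\le s_n=o(n)$,
$$
\inf_qR_n(s_n,q)\sim R_n^*(s_n),\qquad R_n^*(s):=(1-v)\,s\log(n/s).\tag{1.1}
$$

The constant in (1.1) is attained by their thresholding rule, by the priors of Mukherjee and Johnstone (2022), and by the Horseshoe prior (Zhai and Ročková, 2026). Each of these densities is a product over coordinates and is tuned with $s_n$. The preprint of Mukherjee and Johnstone (2022) proposes removing this tuning by the empirical Bayes method of Johnstone and Silverman (2004). Neighboring problems suggest that nothing should be lost. Adaptation is free to first order under quadratic loss (Abramovich et al., 2006; Su and Candès, 2016), and a plug-in estimate of sparsity gives exact minimax prediction for sparse Poisson counts (Yano et al., 2021).

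Adaptive results for Gaussian prediction have been less precise. Ročková (2023) obtains the minimax rate with hierarchical spike-and-slab priors. Zhai and Ročková (2026) treat a hierarchical Horseshoe under a theta-min condition, which requires all signals to exceed $\sqrt{12\log n}$. Their simulations indicate that the posterior of the global scale counts strong signals and largely misses weak ones. We ask whether a better estimate of the scale could remove this difficulty.

Our main result is that none can. Define
$$
d=2\sqrt v-v,\qquad
\gamma=\begin{cases}1/2+v,&r\le1/3,\\ d,&r\ge1/3,\end{cases}\tag{1.2}
$$
so that $1/2<\gamma<1$. For product densities, whose factors may each use all of $Y$, the price of not knowing the sparsity is exactly the factor $1/\gamma$. For products over blocks of size $n^\alpha$, it is $1/\max(\alpha,\gamma)$.

The reason is that the signals hardest to predict are smaller, by the factor $\sqrt v$, than those hardest to estimate. Polynomially many of them can be invisible in $Y$. A product density must guard against them at every coordinate, and it pays for this at every null coordinate. A joint density can guard against them once.

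Our second result locates the loss. For $s_n=n^{1-\beta}$, adaptation by a product density is free up to a critical exponent $\beta_*$ and partial on $(\beta_*,\gamma)$. For $\beta\ge\gamma$, the optimal adaptive risk is that of a rule tuned as if there were only one signal. A Horseshoe prior calibrated by a lower confidence bound on the sparsity is optimal in all three regimes.

Our third result concerns the hierarchical Horseshoe of Zhai and Ročková (2026). Over the whole of $\Theta_n(s_n)$, its predictive marginals have maximum total risk asymptotic to $(1-v)s_n\min\{\log n,\ d^{-1}\log(n/s_n)\}$.

Several earlier ideas enter the proofs. The exponent $\gamma$ is the point at which signals of size $\sqrt{2v\log n}$ cross the detection boundary of Ingster (1997) and Donoho and Jin (2004). The lower bound uses a constrained risk inequality in the spirit of Brown and Low (1996). Its priors are obtained by duality, as in Lepski et al. (1999) and, with complex-analytic tools, Polyanskiy and Wu (2019). Our estimate of sparsity follows the one-sided approach of Donoho (1988), Meinshausen and Rice (2006), Cai et al. (2007), and Carpentier and Verzelen (2019).

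Section 2 introduces the univariate risk and the function that describes the phase transition. Section 3 determines the price of adaptation, and Section 4 treats the hierarchical Horseshoe. Proofs are in the appendices.

Throughout, $\ell=\log n$, $Z\sim N(0,1)$, $\phi_w$ is the $N(0,w)$ density, and $\phi=\phi_1$. Positive constants $c,C$ may depend on $r$ and on other quantities held fixed as $n\to\infty$. A sequence of integers $1\le s_n=o(n)$ has *exponent* $\beta\in[0,1]$ if $\log(n/s_n)/\ell\to\beta$. All asymptotic statements and their proofs also apply along subsequences.

## 2 Separable Predictive Densities

For a nonrandom partition $\mathcal I_n$ of $\{1,\dots,n\}$, let $\mathcal Q(\mathcal I_n)$ consist of the densities
$$
q(\tilde y\mid y)=\prod_{I\in\mathcal I_n}q_I(\tilde y_I\mid y).
$$
The partitions have *exponent* $\alpha\in[0,1]$ if $\max_I|I|=n^{\alpha+o(1)}$ and $|\mathcal I_n|=n^{1-\alpha+o(1)}$.

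Singleton blocks give the *separable* densities, with $\alpha=0$. These include the predictive density of any product prior estimated from $Y$ and that of any mean-field posterior. The risk of a separable density is the sum of the risks of its factors. A lower bound for this class therefore also applies to the summed marginal risks of an arbitrary predictive density.

### 2.1 Univariate Horseshoe Risk

The Horseshoe prior with global scale $\tau$ takes $\mu\mid\lambda\sim N(0,\lambda^2\tau^2)$ with $\lambda$ standard half-Cauchy (Carvalho et al., 2010). Write $\hat p_\tau$ for its univariate predictive density. We also need to allow a random scale.

**Lemma 2.1.** *Let $\Pi$ be a mixture of Horseshoe priors over a random $\tau>0$ with $\bar\tau=\mathbb E\tau\le1$ and $\mathbb E\tau^2\le2\bar\tau$. Put $L=\log(1/\bar\tau)$ and*
$$
H(\mu,L)=\min\Big\{\frac{\mu^2}{2r},\ \Big(L-\frac{\mu^2}2\Big)_+\Big\}.
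$$
*The risk $\rho(\mu,\Pi)$ of the Bayes predictive density satisfies, for all $\mu\in\mathbb R$,*
$$
\rho(\mu,\Pi)\le\frac{\mu^2}{2v}+\frac{\bar\tau}{\sqrt v},\tag{2.1}
$$
$$
|\rho(\mu,\Pi)-H(\mu,L)|\le C\big(1+\min\{|\mu|,\sqrt L\}\big),\tag{2.2}
$$
*where $C$ depends only on $r$.*

*Proof.* See Appendix A.1.

Every fixed $\tau\le1$ satisfies the assumptions. The maximum of $H(\cdot,L)$ is $(1-v)L$, attained at $\mu^2=2vL$. Taking $\tau=s_n/n$ recovers the exact minimaxity of the Horseshoe for known sparsity.

### 2.2 Phase Transition in the Visible Sparsity

We need to know when $n^{1-\beta}$ signals of size $x\sqrt{2\ell}$ can be disguised as a vector with only $n^{1-b}$ nonzero entries. For $b\in(0,1]$ and $\zeta=\xi+i\eta\in\mathbb C$, let
$$
Q_b(\zeta)=\tfrac12+\eta^2+\min\{\xi^2,b/2\}.
$$
Let $\mathcal U_b$ consist of the functions $u=\kappa\log|F|$, with $\kappa>0$ and $F$ entire, such that $u\le Q_b$ on $\mathbb C$ and $u\le b$ on $\mathbb R$. Define
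$$
\Psi(b,x)=\sup_{u\in\mathcal U_b}u(x),\qquad T(b)=\Psi(b,\sqrt{vb}).\tag{2.3}
$$
Here $n^u$ represents the mean of a test statistic as a function of the signal. The two constraints control its noise and its response to other signals. Lemmas 3.1 and 3.3 show that the disguise is possible for $\beta>\Psi(b,x)$ and impossible for $\beta<\Psi(b,x)$.

**Lemma 2.2.** *The function $\Psi(b,x)$ is nondecreasing in $x\ge0$. The function $T$ is continuous and strictly increasing, $T(b)/b$ is nonincreasing, and*
$$
T(b)=b\ \text{ for }b\le\frac1{2-v},\qquad T(b)\le\frac12+b\Big(\gamma-\frac12\Big),\qquad T(1)=\gamma.
$$

*Proof.* See Appendix A.2.

We can therefore define
$$
B(\beta)=\begin{cases}T^{-1}(\beta),&0<\beta\le\gamma,\\ 1,&\gamma\le\beta\le1.\end{cases}
$$
Put $\beta_*=\max\{b:T(b)=b\}$. By Lemma 2.2, $B(\beta)=\beta$ for $\beta\le\beta_*$ and $B(\beta)>\beta$ for $\beta_*<\beta<1$. Moreover,
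$$
\frac1{2-v}\le\beta_*\le\frac1{3-2\gamma}<\gamma,\qquad \frac{B(\beta)}\beta\le\frac1{\max(\beta,\gamma)}.\tag{2.4}
$$

## 3 Adaptation to Unknown Sparsity

### 3.1 A Lower Bound for Block Products

The lower bound has two ingredients. The first is a pair of priors that the past data cannot distinguish.

**Lemma 3.1.** *Fix $b\in(0,1]$, $x>0$ and $\beta>\Psi(b,x)$. Let $\mu_n=x\sqrt{2\ell}$ and $\varepsilon_n=n^{-\beta+o(1)}$. For large $n$ there are probability measures $\Gamma_0,\Gamma_1$ on $\mathbb R$ with*
$$
\Gamma_0\{0\}\ge1-2n^{-b},\qquad\Gamma_1\{\mu_n\}\ge\varepsilon_n,\qquad\Gamma_1\{0\}\ge1-\varepsilon_n-2n^{-b},
$$
*and $\chi^2(\Gamma_1*\phi\,\|\,\Gamma_0*\phi)\le1/(n\ell^2)$.*

The second says that a block with very small risk at zero predicts a weak signal no better, to first order, than the null density does. Let $e_i$ denote a coordinate vector.

**Lemma 3.2.** *Fix $x>0$, $\alpha\ge0$ and $b'>\max(\alpha,x^2/v)$. Let $\mu_n=x\sqrt{2\ell}$ and $m_n=n^{\alpha+o(1)}$. Uniformly over $m\le m_n$ and over predictive densities $q$ in dimension $m$ with $\rho_m(0,q)\le mn^{-b'}$,*
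$$
\frac1m\sum_{i=1}^m\rho_m(\mu_ne_i,q)\ge(1-o(1))\frac{x^2\ell}r.
$$

These lemmas are proved in Appendices B.1 and B.2.

Call a sequence $q_n$ *weakly adaptive* if $\max_{1\le s\le\sqrt n}R_n(s,q_n)/s\le n^{o(1)}$. This holds for any procedure that is minimax up to logarithmic factors at all these sparsity levels.

**Theorem 3.1.** *Let $\mathcal I_n$ have exponent $\alpha$, and let $q_n\in\mathcal Q(\mathcal I_n)$ be weakly adaptive. For every $s_n$ with exponent $\beta>\alpha$,*
$$
\liminf_{n\to\infty}\frac{R_n(s_n,q_n)}{R_n^*(s_n)}\ge\frac{B(\beta)}\beta.
$$

*Proof.* See Appendix B.3.

### 3.2 An Optimal Empirical Bayes Horseshoe

We calibrate the global scale by the sparsest vector that is compatible with the observed tail counts. For $t\ge0$ and $\vartheta\in\mathbb R^{n-1}$, put
$$
N_i(t)=\#\{j\ne i:|Y_j|>t\},\qquad M_\vartheta(t)=\sum_j\mathbb P(|\vartheta_j+Z|>t),
$$
$$
\mathcal C_i=\Big\{\vartheta:\ \sup_{t\ge0}\big|\sqrt{N_i(t)}-\sqrt{M_\vartheta(t)}\big|<\ell\Big\}.
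$$
Let $\hat s_i=\max\{1,\min_{\vartheta\in\mathcal C_i}\|\vartheta\|_0\}$, with $\hat s_i=1$ if $\mathcal C_i$ is empty. The minimum may be taken over rational vectors, so $\hat s_i$ is measurable. Define
$$
q^{\rm EB}(\tilde y\mid Y)=\prod_{i=1}^n\hat p_{\hat s_i/n}(\tilde y_i\mid Y_i).
$$
When blocks are allowed, we add the standard device of mixing candidate densities (see Yang, 2000):
$$
q^{\mathcal I}(\tilde y\mid Y)=\prod_{I\in\mathcal I_n}\Big\{\Big(1-\frac1n\Big)\prod_{i\in I}\hat p_{\hat s_i/n}(\tilde y_i\mid Y_i)+\frac1{n^2}\sum_{k=1}^n\prod_{i\in I}\hat p_{k/n}(\tilde y_i\mid Y_i)\Big\}.\tag{3.1}
$$

The next lemma, proved in Appendix C.1, is the converse of Lemma 3.1.

**Lemma 3.3.** *Fix $b\in(0,1]$, $x\in(0,1)$ and $0<\beta'<\Psi(b,x)$. The following holds for all large $n$. If $\theta,\vartheta\in\mathbb R^{n-1}$ satisfy $\sup_t|\sqrt{M_\theta(t)}-\sqrt{M_\vartheta(t)}|\le2\ell$, and at least $n^{1-\beta'}$ entries of $\theta$ have magnitude at least $x\sqrt{2\ell}$, then $\|\vartheta\|_0>n^{1-b}$.*

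**Theorem 3.2.** *The density $q^{\rm EB}$ is weakly adaptive. For every $s_n$ with exponent $\beta\in[0,1]$,*
$$
\lim_{n\to\infty}\frac{R_n(s_n,q^{\rm EB})}{R_n^*(s_n)}=\frac{B(\beta)}\beta,
$$
*where the right side is read as $1$ at $\beta=0$. If $\mathcal I_n$ has exponent $\alpha$, the corresponding ratio for $q^{\mathcal I}$ has limit superior at most $B(\beta)/\beta$, and it tends to $1$ when $\beta<\alpha$.*

*Proof.* See Appendices C.2–C.4.

**Remark 3.1.** Among weakly adaptive separable densities, there is thus no first-order tradeoff between sparsity levels: $q^{\rm EB}$ is optimal at each of them. For $s_n\le n^{1-\gamma}$ the optimal risk is $(1-v)s_n\log n$. Zhai and Ročková (2026, eq. (3.1)) obtain this value from the fixed choice $\tau=1/n$. In this range, no estimate of $\tau$ improves on that choice without losing a power of $n$ at another sparsity level.

### 3.3 The Exact Price

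**Theorem 3.3.** *Let $\mathcal I_n$ have exponent $\alpha\in[0,1]$, and let $\sqrt n\le S_n=o(n)$. With $\gamma$ as in (1.2),*
$$
\lim_{n\to\infty}\ \inf_{q\in\mathcal Q(\mathcal I_n)}\ \max_{1\le s\le S_n}\frac{R_n(s,q)}{R_n^*(s)}=\frac1{\max(\alpha,\gamma)}.
$$
*The limit is attained by $q^{\mathcal I}$, and also by $q^{\rm EB}$ when $\alpha\le\gamma$.*

*Proof.* For the upper bound, let $s_n$ attain the maximum. Every subsequence has a further subsequence along which $s_n$ has an exponent $\beta$. Theorem 3.2 and (2.4) bound the ratio along it by $1/\max(\alpha,\gamma)+o(1)$.

If $\alpha=1$, the lower bound is (1.1). Otherwise, consider $q_n\in\mathcal Q(\mathcal I_n)$ and a subsequence along which its maximum ratio is bounded. Then $q_n$ is weakly adaptive along this subsequence. For $\max(\alpha,\gamma)<\beta<1$, we eventually have $\lceil n^{1-\beta}\rceil\le S_n$, and Theorem 3.1 gives the lower bound $1/\beta$. Let $\beta$ decrease to $\max(\alpha,\gamma)$. ∎

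**Remark 3.2.** Blocks of size up to $n^\gamma$ have the same price as singletons, and the price disappears only at $\alpha=1$. The separable price $1/\gamma$ tends to $2$ as $r\to0$. It tends to $1$ as $r\to\infty$, in agreement with free adaptation under quadratic loss.

## 4 Hierarchical Horseshoe Prior

Zhai and Ročková (2026) give a common global scale $\tau$ the prior density $ne^{-n\tau}$. Let $q^{\rm HS}$ be the product of the marginals of the resulting posterior predictive density. Its $i$th factor is the Bayes predictive density, given $Y_i$, of the Horseshoe mixture over $\pi(\tau\mid Y_{-i})$. By Lemma 2.1, the quantity to control is $\bar\tau_i=\mathbb E[\tau\mid Y_{-i}]$. Put
$$
W_\tau(y)=\min\Big\{1,\frac{\tau e^{y^2/2}}{1+y^2}\Big\}.
$$

**Lemma 4.1.** *For all data, $c/n\le\bar\tau_i\le1$ and $\mathbb E[\tau^2\mid Y_{-i}]\le2\bar\tau_i$. There are constants $K\ge1$ and $y_0$ such that, for every $\tau_0\in[1/n,1]$:*

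*(a) If $\sum_{j:\theta_j\ne0}\mathbb E_\theta W_{\tau_0}(Y_j)\le n\tau_0/K$, then $\mathbb E_\theta\bar\tau_i\le C\tau_0$.*

*(b) If at least $Kn\tau_0$ indices $j\ne i$ satisfy $|Y_j|\ge y_0$ and $W_{\tau_0}(Y_j)=1$, then $\bar\tau_i\ge\tau_0/4$.*

The proof is in Appendix D.1. Related estimates for the Horseshoe likelihood appear in van der Pas et al. (2017), and part (a) uses a likelihood ratio argument like that of Zhai and Ročková (2026, Lemma 3.2).

**Theorem 4.1.** *For every sequence $1\le s_n=o(n)$,*
$$
R_n(s_n,q^{\rm HS})\sim(1-v)\,s_n\min\Big\{\log n,\ \frac{\log(n/s_n)}{2\sqrt v-v}\Big\}.
$$

*Proof.* See Appendices D.2 and D.3.

**Remark 4.1.** Over $1\le s\le S_n$, with $S_n=n^{1-o(1)}$ and $S_n=o(n)$, the price paid by $q^{\rm HS}$ is $1/d$. This is optimal among separable densities exactly when $r\ge1/3$. For every $r$, however, $q^{\rm HS}$ loses a constant factor in the regime $\beta\le\beta_*$, where $q^{\rm EB}$ loses nothing.

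| $r$ | 3 | 1 | 1/3 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Optimal separable price $1/\gamma$ | 1.02 | 1.09 | 1.33 | 1.69 | 1.96 |
| Hierarchical Horseshoe marginals $1/d$ | 1.02 | 1.09 | 1.33 | 1.95 | 5.29 |

**Remark 4.2.** Ročková (2023) and Zhai and Ročková (2026) bound the joint predictive loss by the posterior average of the losses at a fixed hyperparameter. By convexity in each coordinate, this average is at least the loss of the product of the predictive marginals. Theorem 3.3 therefore shows that this method of proof cannot give exact adaptive minimaxity for any prior whose coordinates are independent given the hyperparameter. Theorem 4.1 concerns the marginals and is not a lower bound on the joint Bayes predictive risk.

## 5 Concluding Remarks

With known sparsity, dependence in the predictive density brings no first-order minimax gain. With unknown sparsity, it is necessary for exact minimaxity, and Theorem 3.3 quantifies how much is needed. The undercounting of weak signals seen for the hierarchical Horseshoe is partly a feature of that prior and partly unavoidable. Theorems 3.1, 3.2 and 4.1 separate the two.

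The overall price is explicit, but $\beta_*$ and the function $B$ on $(\beta_*,\gamma)$ are characterized through the extremal problem (2.3). We have not found a closed form for them. Our results are first-order asymptotics and do not address the computation or finite-sample calibration of $\hat s_i$.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1

For fixed $\tau$, the scale $\sigma=\lambda\tau$ has density $2\tau/\{\pi(\tau^2+\sigma^2)\}$. For $w\in\{v,1\}$, let $m_{\tau,w}(y)=\mathbb E\phi_{w+\sigma^2}(y)$. Jensen's inequality and the identity $\mathbb E\log(1+a^2\lambda^2)=2\log(1+a)$, $a>0$, give
$$
\frac{m_{\tau,w}(y)}{\phi_w(y)}\ge\mathbb E(1+\sigma^2/w)^{-1/2}\ge\frac1{1+\tau/\sqrt w}.\tag{A.1}
$$
We also have
$$
c\Big\{\phi_w(y)+\frac\tau{1+y^2}\Big\}\le m_{\tau,w}(y)\le C\Big\{\phi_w(y)+\frac\tau{1+y^2}\Big\},\tag{A.2}
$$
where the lower bound holds for $\tau\le4$ and the upper bound for all $\tau$. For the lower bound, combine (A.1) with the contribution of $1+|y|\le\sigma\le2+2|y|$. For the upper bound, split the integral into three ranges:

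- The range $\sigma\le(1+|y|)^{-1}$ contributes at most $C\phi_w(y)$.
- The range $(1+|y|)^{-1}<\sigma\le1$ contributes at most $C\tau(1+|y|)e^{-y^2/4}$.
- The range $\sigma>1$ contributes at most $C\tau\int_1^\infty\sigma^{-3}e^{-y^2/(4\sigma^2)}d\sigma\le C\tau/(1+y^2)$.

Now average over $\tau$ to obtain the marginal $m_w$ under $\Pi$. Both displays remain valid with $\bar\tau$ in place of $\tau$. For (A.1) this follows by convexity. For the lower bound in (A.2), use also $\mathbb E[\tau1\{\tau>4\}]\le\mathbb E\tau^2/4\le\bar\tau/2$.

Put $K_w(\mu)=\mathrm{KL}(N(\mu,w)\,\|\,m_w)$. The chain rule and the sufficiency of $v(Y+\tilde Y/r)\sim N(\mu,v)$ give the identity $\rho(\mu,\Pi)=K_v(\mu)-K_1(\mu)$ of George et al. (2006). Since $K_1\ge0$, (A.1) yields (2.1).

With $X=\mu+\sqrt wZ$, (A.2) gives
$$
K_w(\mu)=\mathbb E\min\Big\{\frac{X^2}{2w},\ L+\log(1+X^2)\Big\}+O(1).
$$
The minimum differs from $\min\{\mu^2/(2w),L\}$ by at most $|X^2-\mu^2|/(2w)+\log(1+X^2)$, whose mean is $O(1+|\mu|)$. Since
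$$
\min\{\mu^2/(2v),L\}-\min\{\mu^2/2,L\}=H(\mu,L),
$$
this proves (2.2) when $\mu^2\le C_0(1+L)$, for any fixed $C_0$.

Choose $C_0\ge2$ so large that $\mu^2>C_0(1+L)$ implies $y^2/2\ge L+\log(1+y^2)$ for all $|y|\ge|\mu|/2$. For such $\mu$, the minimum equals its second argument outside an event of probability at most $e^{-\mu^2/8}$. On that event, the two differ by $O(\mu^2)$. As $\log(1+y^2)$ is Lipschitz, $K_w(\mu)=L+\log(1+\mu^2)+O(1)$ for both values of $w$. Hence $\rho(\mu,\Pi)=O(1)$, while $H(\mu,L)=0$. ∎

### A.2 Proof of Lemma 2.2

The form $\kappa\log|F|$ is preserved by positive multiples, by dilations, and by adding the real part of a polynomial. If $u\in\mathcal U_b$ and $0\le\lambda\le1$, then $u(\lambda\,\cdot)\in\mathcal U_b$. This proves monotonicity in $x$.

**Explicit values.** For $a>0$, put $h_a(\zeta)=a^2/2-\operatorname{Re}(\zeta-a)^2$. Then
$$
h_a(\zeta)\le\eta^2+\min\{\xi^2,a^2/2\},\qquad h_a(a)=a^2/2.\tag{A.3}
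$$
Thus $1/2+h_a\in\mathcal U_b$ whenever $a^2\le2b-1$.

We always have $T(b)\le b$. For $b\le1/2$, the constant $u=b$ gives equality. For $1/2<b\le1/(2-v)$, take $a=\sqrt{2b-1}\le\sqrt{vb}$ and use monotonicity in $x$. For $b=1$, the choice $a=\min(2\sqrt v,1)$ gives $T(1)\ge\gamma$.

**Upper bound.** If $v\le1/4$, then $T(b)\le Q_b(\sqrt{vb})=1/2+vb$, as required.

If $v>1/4$, take $u=\kappa\log|F|\in\mathcal U_b$. The entire function $F(\zeta)e^{\zeta^2/\kappa}$ is bounded on vertical strips. Also, $u+\operatorname{Re}\zeta^2$ is at most $1/2+b/2$ on the line $\xi=\sqrt b/2$ and at most $1/2+3b/2$ on the line $\xi=\sqrt b$. Hadamard's three-lines theorem gives
$$
u(x)+x^2\le\tfrac12-\tfrac b2+2x\sqrt b,\qquad\sqrt b/2\le x\le\sqrt b.
$$
At $x=\sqrt{vb}$, this is the asserted bound. In particular, $T(1)=\gamma$.

**Strict monotonicity.** Let $b<b'\le1$, $\lambda=b/b'$ and $a=\sqrt{vb'}$. For $u\in\mathcal U_b$, set
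$$
\tilde u(\zeta)=(1-t)u(\sqrt\lambda\,\zeta)+t\big\{\tfrac12+3a^{-2}h_a(\zeta)\big\}.
$$
By (A.3), $\tilde u\in\mathcal U_{b'}$ if $(1-t)\lambda+3t/a^2\le1$ and $(1-t)b+2t\le b'$. Both hold for some $t\in(0,1)$ that does not depend on $u$. Evaluating at $a$ gives $T(b')\ge(1-t)T(b)+2t>T(b)$.

**Scaling and continuity.** If $u\in\mathcal U_b$ and $0<\lambda\le1$, then $\lambda u(\cdot/\sqrt\lambda)\in\mathcal U_{\lambda b}$. Hence $\lambda T(b)\le T(\lambda b)\le T(b)$, which proves the remaining claims. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Proof of Lemma 3.1

Let $\omega$ be the standard Cauchy law, and put $p=\phi/2+n^{-b}\omega*\phi$. We work in the real Hilbert space with inner product $\langle f,g\rangle=\int fg/p$. Since $\omega*\phi(y)\ge c/(1+y^2)$,
$$
\|\phi(\cdot-t)\|^2\le\min\{2e^{t^2},\ Cn^b(1+t^2)\},\qquad t\in\mathbb R.\tag{B.1}
$$
Write $\Delta_z=\phi(\cdot-z)-\phi$. Let $\mathcal K$ be the convex set of functions $\int\Delta_t\,d\nu(t)$, where $\nu$ is a finitely supported signed measure with $|\nu|(\mathbb R)\le n^{-b}$. We claim that the distance $D$ from $\varepsilon_n\Delta_{\mu_n}$ to $\mathcal K$ is eventually less than $1/(\ell\sqrt n)$.

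Suppose that this fails for infinitely many $n$. For these $n$, projection onto the closure of $\mathcal K$ gives a unit vector $g$ such that $G(z)=\int g\Delta_z/p$ satisfies
$$
\varepsilon_nG(\mu_n)=D+n^{-b}\sup_{t\in\mathbb R}|G(t)|.
$$
By (B.1) and the identity $|\phi(y-t-iw)|=e^{w^2/2}\phi(y-t)$, the function $G$ is entire. Its multiple $F=G/\{\varepsilon_nG(\mu_n)\}$ satisfies $F(\mu_n)=1/\varepsilon_n$, $|F|\le n^b$ on $\mathbb R$, and
$$
|F(t+iw)|\le C\ell\sqrt n\,(1+|t|)\,e^{w^2/2}\min\{e^{t^2/2},n^{b/2}\}.
$$

Put $u_n(\zeta)=\ell^{-1}\log|F(\sqrt{2\ell}\,\zeta)|$. Then $u_n(x)\to\beta$ and $u_n\le b$ on $\mathbb R$. For fixed $\delta>0$ and large $n$, the last display gives $u_n\le Q_b+\delta+\delta(\xi-x)^2$ on $\mathbb C$. Consequently,
$$
\frac{u_n(\zeta)-\delta-\delta\operatorname{Re}(\zeta-x)^2}{1+\delta}\in\mathcal U_b.
$$
Evaluating at $x$ gives $\Psi(b,x)\ge(\beta-\delta)/(1+\delta)$. This is a contradiction for small $\delta$, and the claim follows.

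Choose $\nu=\nu_+-\nu_-$ with $\|\varepsilon_n\Delta_{\mu_n}-\int\Delta_t\,d\nu\|<1/(\ell\sqrt n)$. Take the measures
$$
n^{-b}\omega+\nu_+\qquad\text{and}\qquad n^{-b}\omega+\nu_-+\varepsilon_n\delta_{\mu_n},
$$
and add atoms at zero to make them probability measures $\Gamma_0$ and $\Gamma_1$. They have the required masses. Moreover, $\Gamma_0*\phi\ge p$ for large $n$, and $(\Gamma_1-\Gamma_0)*\phi=\varepsilon_n\Delta_{\mu_n}-\int\Delta_t\,d\nu$. The $\chi^2$ bound follows. ∎

### B.2 Proof of Lemma 3.2

Let $P_0$ and $P_i$ be the joint laws of $(Y,\tilde Y)$ at the means $0$ and $\mu_ne_i$. Let $f_0$ and $f_i$ be the corresponding densities of $\tilde Y$, and put $\bar P=m^{-1}\sum_{i=1}^mP_i$. Consider the event
$$
A=\{q(\tilde Y\mid Y)>4f_0(\tilde Y)\}.
$$
Since $\mathrm{KL}(f_0\|q)\ge\int(\sqrt{f_0}-\sqrt q)^2$, we have $P_0(A)\le\rho_m(0,q)\le mn^{-b'}$.

Let $\Lambda_j=dP_j/dP_0$. Under $P_i$, $\log\Lambda_i\sim N(x^2\ell/v,\,2x^2\ell/v)$, and each $\Lambda_j$ with $j\ne i$ has mean one. Thus, for any fixed $\delta>0$,
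$$
\frac{d\bar P}{dP_0}=\frac1m\sum_j\Lambda_j\le n^\delta\Big(1+\frac{n^{x^2/v}}m\Big)
$$
with $\bar P$-probability $1-o(1)$. For $\delta$ small enough, it follows that
$$
\bar P(A)\le o(1)+n^{\delta-b'}\big(m+n^{x^2/v}\big)=o(1).
$$

Outside $A$, we have $\log(f_i/q)\ge\log(f_i/f_0)-\log4$. Under $P_i$, $\log(f_i/f_0)=x^2\ell/r+O_P(\sqrt\ell)$. The negative part of $\log(f_i/q)$ has $P_i$-mean at most $\mathbb E_{P_i}(q/f_i)\le1$. Taking expectations and averaging over $i$ proves the lemma. All error terms are uniform in $m$ and $q$. ∎

### B.3 Conclusion

If $B(\beta)=\beta$, the theorem follows from (1.1). Otherwise, fix $\beta<b<B(\beta)$ and $0<x<\sqrt{vb}$. By Lemma 2.2,
$$
\Psi(b,x)\le T(b)<\beta<b,
$$
which also shows that $b>1/2$. Choose $\delta>0$ so small that $b':=b-3\delta>\max(\alpha,x^2/v)$ and $1-b+\delta<1/2$.

Apply Lemma 3.1 with $\varepsilon_n=(1-\delta)s_n/n$. Let $\mathbb P_j$ be the law of $(\theta,Y)$ when $\theta\sim\Gamma_j^{\otimes n}$. The two laws of $Y$ have total variation distance $o(1)$.

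For a block $I$, freeze the observations $Y_{-I}$ outside it. Let $\rho_I(\vartheta;Y_{-I})$ be the risk at $\vartheta\in\mathbb R^I$ of the resulting $|I|$-dimensional predictive density. Then
$$
\rho_n(\theta,q_n)=\sum_I\mathbb E_\theta\,\rho_I(\theta_I;Y_{-I}),
$$
and all terms are nonnegative. Define $A_I=\{\rho_I(0;Y_{-I})\le|I|n^{-b'}\}$.

**Noise blocks.** Put $k=\lfloor n^{1-b+\delta}\rfloor\le\sqrt n$. Markov's inequality gives $\mathbb P_0(\|\theta\|_0>k)\le2n^{-\delta}$. Since $b>\alpha$, we have $\mathbb P_0(\theta_I=0)\ge1/2$ for large $n$. Independence and weak adaptivity give
$$
\frac12\sum_I\mathbb E_0\big[\rho_I(0;Y_{-I})1\{\|\theta_{-I}\|_0\le k\}\big]\le R_n(k,q_n)\le n^{1-b+2\delta}.
$$
A second application of Markov's inequality yields $\sum_I(|I|/n)\mathbb P_0(A_I^c)\le4n^{-\delta}$. The events $A_I$ depend only on $Y$, so
$$
\sum_I\frac{|I|}n\,\mathbb P_1(A_I^c)\to0.\tag{B.2}
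$$

**Signal blocks.** Since $\alpha<\beta<b<1$, we have $\mathbb P_1(\theta_I=\mu_ne_i)\ge(1-o(1))\varepsilon_n$, uniformly in $I$ and $i\in I$. Under $\mathbb P_1$, $\|\theta\|_0$ is binomial with mean at most $(1-\delta+o(1))s_n$. As $s_n\to\infty$, it is less than $s_n$ with probability tending to one. Lemma 3.2 and (B.2) now give
$$
\begin{aligned}
R_n(s_n,q_n)&\ge\mathbb E_1\big[\rho_n(\theta,q_n)1\{\|\theta\|_0\le s_n\}\big]\\
&\ge(1-o(1))\,\varepsilon_n\sum_I\mathbb E_1\Big[1\{A_I,\ \|\theta_{-I}\|_0<s_n\}\sum_{i\in I}\rho_I(\mu_ne_i;Y_{-I})\Big]\\
&\ge(1-o(1))(1-\delta)\,s_n\frac{x^2\ell}r.
\end{aligned}
$$
Let $\delta\downarrow0$, then $x^2\uparrow vb$, and then $b\uparrow B(\beta)$. Since $v/r=1-v$, this proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Proof of Lemma 3.3

Suppose that $\|\vartheta\|_0\le n^{1-b}$. Then $M_\vartheta(y)\le ne^{-y^2/2}+n^{1-b}$, and the hypothesis gives
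$$
|M_\theta(y)-M_\vartheta(y)|\le4\ell\sqrt{M_\vartheta(y)}+4\ell^2\le8\ell^2\sqrt n\,\big(e^{-y^2/4}+n^{-b/2}\big).\tag{C.1}
$$
If at least $n^{1-\beta'}/2$ entries of $\theta$ exceed $\sqrt{2\ell}$ in magnitude, then $M_\theta(\sqrt{2\ell})\ge n^{1-\beta'}/4$. This contradicts the hypothesis, because $M_\vartheta(\sqrt{2\ell})\le1+n^{1-b}$ and $\beta'<b\le1$. We may therefore assume that at least $n^{1-\beta'}/2$ magnitudes lie in $J=[x\sqrt{2\ell},\sqrt{2\ell}]$.

**A function that counts signals.** Take $u\in\mathcal U_b$ with $u(x)>\beta'$, and replace it by $(1-2\delta)u-\delta\operatorname{Re}\zeta^2$ for a small $\delta>0$. The new function $u=\kappa\log|F|$ satisfies
$$
u\le Q_b-\delta|\zeta|^2\ \text{ on }\mathbb C,\qquad u\le b-\delta\xi^2\ \text{ on }\mathbb R,\qquad u>\beta'+2\delta\ \text{ on }[x,ax]
$$
for some $a>1$, the last by continuity. Fix $j_0$ with $a^{j_0}x\ge1$, and define
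$$
E(\zeta)=\big\{F(\zeta)\overline{F(\bar\zeta)}\big\}^{\lfloor\kappa\ell/2\rfloor},\qquad G(z)=z^2\sum_{j=0}^{j_0}\sum_\pm E\Big(\pm\frac{z}{a^j\sqrt{2\ell}}\Big).
$$
The function $G$ is entire and even, and $G(0)=0$. We have $\log|E(\zeta)|=\lambda_n\ell\{u(\zeta)+u(\bar\zeta)\}/2$, where $\lambda_n\le1$ and $\lambda_n\to1$. Also, $Q_b$ is positive, even in $\xi$ and $\eta$, and nondecreasing along rays. Hence, for large $n$,
$$
0\le G\le Cn^b\ \text{ on }\mathbb R,\qquad G\ge n^{\beta'+\delta}\ \text{ on }J,\tag{C.2}
$$
and, for some fixed $\delta'>0$,
$$
|G(t+iw)|\le C\sqrt n\,\min\{e^{t^2/2},n^{b/2}\}\,e^{w^2/2-\delta'(t^2+w^2)}.\tag{C.3}
$$
In both upper bounds, the factor $z^2$ is absorbed by part of the Gaussian decay. From (C.2),
$$
\sum_jG(\theta_j)-\sum_jG(\vartheta_j)\ge\tfrac12n^{1+\delta}-Cn.\tag{C.4}
$$

**Deconvolution.** Put $g(y)=\mathbb E\,G(y+iZ')$, where $Z'$ is standard normal and independent of $Z$. The function $g$ is real and even. By (C.3), Fubini's theorem and the mean value property, $\mathbb Eg(t+Z)=\mathbb EG(t+Z+iZ')=G(t)$.

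The bound (C.3) also permits a shift of contour. For every real $t$,
$$
g(y)=\frac1{\sqrt{2\pi}}\int G(t+iw)\,e^{(t+iw-y)^2/2}\,dw.
$$
Differentiating in $y$ with $t$ fixed gives
$$
|g'(y)|\le C\sqrt n\,(1+|t-y|)\min\{e^{t^2/2},n^{b/2}\}\,e^{(t-y)^2/2-\delta't^2}.
$$
The choices $t=y/2$ and $t=y$ yield
$$
|g'(y)|\le C\sqrt n\,\min\{e^{y^2/4},n^{b/2}\}\,e^{-\delta'y^2/8}.
$$
Combining this with (C.1), we obtain
$$
\sum_jG(\theta_j)-\sum_jG(\vartheta_j)=\int_0^\infty g'(y)\{M_\theta(y)-M_\vartheta(y)\}\,dy\le Cn\ell^2.
$$
This contradicts (C.4) for large $n$. ∎

### C.2 Noise Case: $\theta_i=0$

Fix $\theta\in\Theta_n(s_n)$. We first show that $\mathcal E_i=\{\theta_{-i}\in\mathcal C_i\}$ has high probability.

For a sum $N$ of independent Bernoulli variables with mean $M$, Chernoff's bound and the inequality $k\log(k/M)-k+M\ge(\sqrt k-\sqrt M)^2$ give $\mathbb P(|\sqrt N-\sqrt M|\ge a)\le2e^{-a^2}$. Apply this with $a=\ell-1$ at the $n-1$ points where the continuous decreasing function $M_{\theta_{-i}}$ equals $1,\dots,n-1$. Between these points, and beyond the last of them, $\sqrt{M_{\theta_{-i}}}$ varies by at most one. Monotonicity of $N_i$ then gives
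$$
\mathbb P_\theta(\mathcal E_i^c)\le p_n:=2ne^{-(\ell-1)^2}.
$$

Since $\hat s_i$ is independent of $(Y_i,\tilde Y_i)$, Lemma 2.1 applies conditionally on $Y_{-i}$. On $\mathcal E_i$ we have $\hat s_i\le s_n$. By (2.1), the null coordinates contribute at most $(s_n+np_n)/\sqrt v=O(s_n)$ to the risk.

### C.3 Signal Case: $\theta_i\ne0$

Since $\hat s_i\ge1$, (2.2) bounds the conditional risk of each signal by $(1-v)\ell+O(\sqrt\ell)$. This proves weak adaptivity, and it proves the upper bound when $B(\beta)=1$. It also shows that the events $\mathcal E_i^c$ contribute $o(1)$ in total.

**The case $\beta>0$ and $B(\beta)<1$.** Fix $b\in(B(\beta),1)$ and $\beta'\in(\beta,T(b))$. By (2.2), a signal with $\theta_i^2<2vb\ell$ has risk at most $(1-v)b\ell+O(\sqrt\ell)$.

If there are at most $n^{1-\beta'}+1$ larger signals, their total risk is $o(s_n\ell)$. If there are more, Lemma 3.3 gives $\hat s_i>n^{1-b}$ on $\mathcal E_i$. Then (2.2) bounds each of their risks by $(1-v)b\ell+O(\sqrt\ell)$ as well. Letting $b\downarrow B(\beta)$ gives the upper bound.

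**The case $\beta=0$.** Signals with $|\theta_i|<1$ contribute $O(s_n)$ by (2.1). Let $m$ be the number of other signals. If $m\le n^{2/3}$, they contribute $o(s_n)$. Otherwise, on $\mathcal E_i$, every $\vartheta\in\mathcal C_i$ satisfies
$$
c(m-1)-\|\vartheta\|_0\le M_{\theta_{-i}}(1)-M_\vartheta(1)\le4\ell\sqrt n,
$$
because $\mathbb P(|\mu+Z|>1)$ is strictly increasing in $|\mu|$. Hence $\hat s_i\ge cm/2$ for large $n$. By (2.2), these signals contribute at most
$$
(1+o(1))(1-v)\,m\log(n/m)\le(1+o(1))R_n^*(s_n).
$$

### C.4 Conclusion

The preceding bounds are uniform in $\theta\in\Theta_n(s_n)$ and prove the upper bound for $q^{\rm EB}$. The matching lower bound is Theorem 3.1 with singleton blocks, or (1.1) when $\beta=0$.

For $q^{\mathcal I}$, retain in every block of (3.1) either the first term or the term $k=s_n$. Lemma 2.1 then gives
$$
R_n(s_n,q^{\mathcal I})\le\min\big\{R_n(s_n,q^{\rm EB})+2,\ \ (1+o(1))R_n^*(s_n)+2\ell|\mathcal I_n|\big\}.
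$$
If $\beta<\alpha$, then $\ell|\mathcal I_n|=o(s_n)$. Together with (1.1), this completes the proof. ∎

## Appendix D. Proof of Theorem 4.1

### D.1 Proof of Lemma 4.1

**Derivative bounds.** Write $m_\tau=m_{\tau,1}$. Differentiating the density of $\sigma$ gives $|\partial_\tau\log m_\tau|\le1/\tau$ and
$$
\partial_\tau m_\tau(y)=\frac2\pi\int_0^\infty\{\phi_{1+\sigma^2}(y)-\phi(y)\}\frac{\sigma^2-\tau^2}{(\sigma^2+\tau^2)^2}\,d\sigma.
$$
The last factor is at most $\sigma^{-2}$ in absolute value. For $\sigma\le1$, the expression in braces is at most $C\sigma^2e^{-y^2/5}$ in absolute value. Treating $\sigma>1$ as in Appendix A.1, we find
$$
|\partial_\tau m_\tau(y)|\le C/(1+y^2),\qquad\tau>0.\tag{D.1}
$$
If $\tau\le1$, the last factor is nonnegative for $\sigma>1$ and at least $c\sigma^{-2}$ for $\sigma\ge2$. For $|y|\ge2$, keeping the positive contribution of $|y|\le\sigma\le2|y|$ gives $\partial_\tau m_\tau(y)\ge c/y^2-Ce^{-y^2/5}$. Thus, for some $y_0$,
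$$
\partial_\tau m_\tau(y)\ge c/(1+y^2),\qquad\tau\le1,\ |y|\ge y_0.\tag{D.2}
$$
For $\tau\le1$ and $|y|\le y_0$, use (A.1) and (D.1). For $\tau>1$, use $|\partial_\tau\log m_\tau|\le1$. Together with (D.2), these show that
$$
\partial_\tau\log m_\tau(y)\ge-C\qquad\text{for all }\tau>0,\ y\in\mathbb R.\tag{D.3}
$$

**Posterior moments.** The posterior density given $Y_{-i}$ is proportional to $e^{-n\tau}\prod_{j\ne i}m_\tau(Y_j)$. Put $S(\tau)=\sum_{j\ne i}\partial_\tau\log m_\tau(Y_j)$, so that $-Cn\le S(\tau)\le(n-1)/\tau$. For $k=1,2$, integration by parts gives
$$
n\,\mathbb E[\tau^k\mid Y_{-i}]=\mathbb E[k\tau^{k-1}+\tau^kS(\tau)\mid Y_{-i}].
$$
The case $k=1$ yields $1-Cn\bar\tau_i\le n\bar\tau_i\le n$. The case $k=2$ yields $n\,\mathbb E[\tau^2\mid Y_{-i}]\le(n+1)\bar\tau_i$. These prove the first assertions.

**Part (a).** For $\tau\ge\tau_0$, let $\Lambda(\tau)=\prod_{j\ne i}m_\tau(Y_j)/m_{\tau_0}(Y_j)$. By (A.1), each null factor has mean at most $1+\tau_0$. By (D.1) and (A.2), each signal factor is at most $1+C(\tau/\tau_0)W_{\tau_0}(Y_j)$. For $K$ large enough, the hypothesis therefore gives
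$$
\mathbb E_\theta\Lambda(\tau)\le e^{n\tau_0+n\tau/2}.
$$
By (D.3), $\int_{\tau_0}^\infty\Lambda(\tau)ne^{-n\tau}d\tau\ge ce^{-n\tau_0}$ for all data. Hence
$$
\mathbb E_\theta\bar\tau_i\le4\tau_0+Ce^{2n\tau_0}\int_{4\tau_0}^\infty n\tau e^{-n\tau/2}\,d\tau\le C(\tau_0+1/n)\le2C\tau_0.
$$

**Part (b).** For each of the specified indices and all $\tau\le\tau_0$, (A.2) gives $m_\tau(Y_j)\le C\tau_0/(1+Y_j^2)$. By (D.2), $\partial_\tau\log m_\tau(Y_j)\ge c/\tau_0$. Thus $S(\tau)\ge(cK-C)n\ge n$ for $K$ large enough, and the posterior density is nondecreasing on $(0,\tau_0]$. It gives mass at most $1/2$ to $(0,\tau_0/2]$, so $\bar\tau_i\ge\tau_0/4$. ∎

### D.2 Upper Bound

By Lemma 4.1, Lemma 2.1 applies to each coordinate conditionally on $Y_{-i}$, with $L=\log(1/\bar\tau_i)\le\ell+C$.

**Noise case.** Lemma 4.1(a) with $\tau_0=Ks_n/n$, followed by (2.1), bounds the total risk of the null coordinates by $Cs_n$.

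**Signal case.** Relabel so that $|\theta_1|\ge|\theta_2|\ge\cdots$, and fix $\delta\in(0,1)$. For $j\le s_n$, put $L_j=(1+\delta)d^{-1}\log(n/j)$. These numbers tend to infinity uniformly in $j$. There are three possibilities.

1. If $L_j\ge(1-\delta)\ell$, we bound the risk of coordinate $j$ by $(1+o(1))(1-v)\ell$.

2. If $L_j<(1-\delta)\ell$ and $\theta_j^2\le2vL_j$, then (2.2) gives the bound $(1+o(1))(1-v)L_j$.

3. If $L_j<(1-\delta)\ell$ and $\theta_j^2>2vL_j$, put $\tau_0=e^{-L_j}$. Then $j\ge n\tau_0\ge n^\delta$. For large $n$, every $|y|\ge\sqrt{2L_j}+1$ satisfies $|y|\ge y_0$ and $W_{\tau_0}(y)=1$. Since $(1-\sqrt v)^2=1-d$, the expected number of such observations among $Y_1,\dots,Y_{j-1}$ is at least
$$
\frac j2\,e^{-(1-d)L_j-C\sqrt{L_j}}=\frac{n\tau_0}2\exp\Big\{\frac{\delta dL_j}{1+\delta}-C\sqrt{L_j}\Big\}\ge2Kn\tau_0.
$$
Chernoff's bound and Lemma 4.1(b) give $\bar\tau_j\ge\tau_0/4$ with probability at least $1-e^{-cn^\delta}$. By (2.2), the risk is again at most $(1+o(1))(1-v)L_j$.

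In all three cases, the risk of coordinate $j$ is at most
$$
(1+o(1))\frac{1+\delta}{1-\delta}(1-v)\min\{\ell,\ d^{-1}\log(n/j)\}.
$$
Sum over $j$, use $\sum_{j\le s}\log(n/j)\le s\log(n/s)+s$, and let $\delta\downarrow0$.

### D.3 Lower Bound

Fix $\delta\in(0,1-v)$, and put
$$
L=(1-\delta)\min\{\ell,\ d^{-1}\log(n/s_n)\},\qquad\tau_0=e^{-L},\qquad t=\sqrt{2L}.
$$
Let $\theta$ have $s_n$ entries equal to $\mu=\sqrt{2vL}$ and all other entries zero. For large $n$,
$$
\mathbb EW_{\tau_0}(\mu+Z)\le\mathbb P(|\mu+Z|>t)+\int_{-t}^te^{y^2/2-L}\phi(y-\mu)\,dy\le2e^{-(t-\mu)^2/2}=2e^{-(1-d)L}.
$$
Since $e^{dL}\le(n/s_n)^{1-\delta}$, the hypothesis of Lemma 4.1(a) eventually holds. Markov's inequality then gives $\log(1/\bar\tau_i)\ge(1-\delta)L$ with probability $1-o(1)$.

On this event, (2.2) shows that the conditional risk of a signal coordinate is at least
$$
H\big(\mu,(1-\delta)L\big)-C(1+\mu)=(1-v-\delta)L-O(\sqrt L).
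$$
Sum over the $s_n$ signals and let $\delta\downarrow0$. This matches the upper bound and proves Theorem 4.1. ∎
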